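# Fast Rates for Leave-one-out Training under Average Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nearest-neighbor rules, neighborhood components analysis (NCA) and attention over a labeled memory all predict from their own training set, and are tuned by minimizing the leave-one-out error. When this error is small, one hopes to certify the risk at rate $1/n$ rather than $1/\sqrt n$. Such guarantees are known for uniformly stable algorithms and for compression schemes, but retrieval is neither. We show that stability on average over deletions is enough. Suppose that the changes in the loss at any test point, caused by deleting each training example in turn, add up to at most $\kappa$. Then, with probability $1-\delta$, the *square roots* of the risk and of the leave-one-out error differ by $\tilde O(\sqrt{\kappa\log(1/\delta)/n})$. The bound is distribution-free, extends to classes of rules, and is optimal up to logarithmic factors. It gives fast excess risk rates for learned retrievers with no restriction on weights or temperature.

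## 1 Introduction

Many prediction systems keep their training data and consult it at test time. A retriever scores the stored examples against the query, and the prediction is formed from those with high scores. The standard way to train the retriever is to let each training example query all the others. This is leave-one-out training, of which NCA (Goldberger et al., 2004) is the classical instance.

A well-trained retriever can drive the leave-one-out error close to zero. For ordinary empirical risk minimization, zero training error certifies a risk of order (complexity)$/n$. For leave-one-out errors this implication is false in general: a small error may give no better tail bound than Markov's inequality (Aden-Ali et al., 2023). Some stability is needed, and the known sufficient conditions exclude retrieval. Uniform stability fails because one neighbor can decide a prediction. Compression fails because different queries use different neighbors.

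What retrieval does satisfy is that, for each query, the *total* influence of the stored examples is bounded by a number $\kappa$. This property has been used since Rogers and Wagner (1978). It gives a deviation of order $\sqrt{\kappa/(n\delta)}$ (Bousquet and Elisseeff, 2002), however small the observed error is. Does it also give a fast rate, with enough confidence to select among exponentially many retrievers?

Holdout arguments meet a basic obstacle here. Suppose every query has a correctly labeled first neighbor and a wrongly labeled second neighbor. Holding out a fraction $q$ of the data raises the error from $0$ to about $q$. The holdout estimate then fluctuates by about $\sqrt{q/(qn)}=n^{-1/2}$, whatever $q$ is.

In this paper, we answer the question positively. We compare the rule with a conservative proxy that discards the errors created by holding out data. The main work is to show that the proxy retains the true errors. Our contributions are:

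- We prove $|\sqrt L-\sqrt{\hat L}|=\tilde O\big(\sqrt{\kappa\log(\mathcal N/\delta)/n}\big)$ for the risk $L$ and leave-one-out error $\hat L$, uniformly over any class with covering number $\mathcal N$ (Sec. 3.4). In particular, $L\le 2\hat L+\tilde O(\kappa\log(\mathcal N/\delta)/n)$.
- We derive fast oracle inequalities for leave-one-out training and apply them to learned top-$k$ and softmax retrievers (Sec. 3.4 and 3.5).
- We show that the dependence on $\kappa$, $\mathcal N$ and $\delta$ is optimal, and that a bound with no extra factor growing with $n$ is false (Sec. 4).

## 2 Problem setup

Let $\mathscr S_n=\{Z_1,\dots,Z_n\}$, $n\ge2$, be i.i.d. examples from an arbitrary distribution. A *rule* is a function $f(z,\mathscr S)\in[0,1]$. It gives the loss at $z$ of the prediction made from the finite multiset $\mathscr S$. Its risk and leave-one-out error are
$$L(f)=\mathbb E_Z f(Z,\mathscr S_n),\qquad \hat L(f)=\frac1n\sum_{i=1}^n f(Z_i,\mathscr S_n\setminus Z_i).$$
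Both depend on the sample. We write $C$ for absolute constants, let $\tilde O$ hide powers of $\log n$, and assume that suprema over classes of rules are measurable.

**Average stability.** A rule has *sensitivity at most* $\kappa\ge1$ if, for every $z$ and every $\mathscr S=\{z_1,\dots,z_m\}$ with $m\le2n$,
$$\sum_{j=1}^m\big|f(z,\mathscr S)-f(z,\mathscr S\setminus z_j)\big|\le\kappa. \tag{1}$$
A single example may change the loss completely, and may do so for all queries at once. No separate condition is imposed on inserting or replacing examples.

**Complexity of a class.** Let $\mathcal F$ be a class of rules satisfying (1). Its covering number $\mathcal N$ is the least integer with the following property. For every pool $z_1,\dots,z_{2n}$, there are at most $\mathcal N$ members of $\mathcal F$ such that each $f\in\mathcal F$ is within $1/n$ of one of them, simultaneously at all arguments $(z_i,\{z_j:j\in S\})$ with $S\subseteq[2n]\setminus\{i\}$. A single rule has $\mathcal N=1$.

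**Leave-one-out training and excess risk.** The learner outputs $\hat f\in\arg\min_{f\in\mathcal F}\hat L(f)$ and deploys it on the whole sample. We compare $L(\hat f)$ with $L^*=\inf_{f\in\mathcal F}L(f)$, the best risk attainable in the class from that sample.

## 3 Leave-one-out training and excess risk

Symmetrization reduces the problem to a fixed pool indexed by $U=[N]$, where $N=2n$. For $S\subseteq U$, put $f_i(S)=f(z_i,\{z_j:j\in S\setminus i\})$. Each $f_i$ ignores coordinate $i$ and satisfies $\sum_{j\in S}|f_i(S)-f_i(S\setminus j)|\le\kappa$.

A *$q$-random subset* contains each element independently with probability $q$. Let $S$ be a $\frac12$-random subset of $U$. Set $\sigma_i=1$ if $i\in S$ and $\sigma_i=-1$ otherwise, and define
$$\Delta=\sum_{i\in U}\sigma_if_i(S),\qquad F=\sum_{i\in U}f_i(S).$$
Thus $\Delta$ is the total leave-one-out loss minus the total test loss. Our aim is to bound it in terms of $\sqrt F$.

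### 3.1 Deviation decomposition

Set $\ell=\lceil4\ln N\rceil\ge6$ and $J=\lceil\log_2N\rceil\le\ell$. Independently of $S$, give each $j\in U$ an independent *depth* $\lambda_j\in\{0,\dots,J\}$ with $\mathbb P(\lambda_j\ge a)=q_a:=2^{-a}$. The hidden set at scale $a$ is $H_a=\{j:\lambda_j\ge a\}$.

We approximate $f_i(S)$ without knowing which elements of $H_a$ lie in $S$. Define
$$\operatorname{drop}_i(T,H)=\max_{B\subseteq H,\ |B|\le\ell}\big[f_i(T)-f_i(T\cup B)\big].$$
This quantity is nonnegative, increases with $H$, depends on $H$ only through $H\setminus T$, and ignores coordinate $i$. The proxies are $g_i^0=0$ and, for $a\ge1$,
$$g_i^a=\Big(f_i(S\setminus H_a)-\operatorname{drop}_i(S\setminus H_a,H_a)-\ell\kappa q_a\Big)_+ .$$
So a loss is counted only if no small set of hidden examples could remove it. Write
$$e_i^a=f_i(S)-g_i^a,\qquad \Delta_a=q_a^{-1}\sum_{i\in H_a}\sigma_ie_i^a,\qquad V_a=q_a^{-2}\sum_{i\in H_a}(e_i^a)^2 .$$
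Then $\Delta_0=\Delta$, and
$$\Delta_a-\Delta_{a+1}=\underbrace{q_a^{-1}\sum_{i\in H_a}\big(1-2\cdot\mathbb 1\{i\in H_{a+1}\}\big)\sigma_ie_i^a}_{\text{subsampling term}}+\underbrace{q_{a+1}^{-1}\sum_{i\in H_{a+1}}\sigma_i\big(g_i^{a+1}-g_i^a\big)}_{\text{holdout term}}. \tag{2}$$

### 3.2 Sampling error

The subsampling term is a Rademacher sum given $(S,H_a)$, with variance $V_a$. The holdout term is a Rademacher sum given $(H_a,H_{a+1},S\setminus H_{a+1})$, with variance at most $8V_a+2V_{a+1}$.

Call these $2J$ sums $Y_b$ and their conditional variances $v_b$. With the convention $0/0=0$, let
$$G=\frac1{2J}\sum_b \frac{Y_b^2}{4v_b}.$$
Fact A.1 and convexity give $\mathbb Ee^G\le\sqrt2$. Summing (2) and applying Cauchy–Schwarz gives, for every outcome,
$$|\Delta|\le\Big(88\,JG\sum_{a=0}^JV_a\Big)^{1/2}+\big(|H_J|\,V_J\big)^{1/2}. \tag{3}$$

### 3.3 Approximation error

It remains to make $\sum_aV_a$ proportional to $F$.

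#### 3.3.1 Effect of deletions

**Lemma 3.1 (Deletions).** *Fix a finite set $S$ and a function $f:2^S\to[0,1]$ with $\sum_{j\in W}|f(W)-f(W\setminus j)|\le\kappa$ for all $W\subseteq S$. Define $\operatorname{drop}$ from $f$ as above. Let $D$ be a $q$-random subset of $S$, where $0<q\le\frac12$, and let $T=S\setminus D$. Then:*

*(a) $\mathbb E|f(S)-f(T)|\le2q\kappa$.*

*(b) $\mathbb P(\operatorname{drop}(T,D)>h)\le4q\kappa\ell/h$ for every $h>0$.*

*(c) With probability at least $1-e^{4-\ell}$, some $B\subseteq D$ with $|B|\le\ell$ satisfies $|f(T\cup B)-f(S)|\le\ell\kappa q$.*

Part (c) implies $0\le g_i^a\le f_i(S)$ except on a negligible event. This removes the spurious errors described in the introduction.

#### 3.3.2 Effect of insertions

The proxy can still be too small, because hidden examples *outside* $S$ can repair true errors. A few such examples may repair all the errors at once, so typical depths need not work. However, the left side of (3) does not involve the depths. We may therefore change their distribution, at a cost in relative entropy. The next lemma bounds this cost.

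**Lemma 3.2 (Insertions).** *Fix $t\ge1$ and $q,h>0$ with $\kappa\ell^3q\le h\le1$. Given $S$, let $D$ be a $q$-random subset of $S$, let $A$ be an independent $q$-random subset of $U$, and put $K_i=\mathbb 1\{\operatorname{drop}_i(S\setminus D,D\cup A)>h\}$.*

*With probability at least $1-2e^{-t}$ over $S$, the following holds simultaneously for all weights $\pi_i\ge0$ such that $\pi_i$ depends on $D$ only through $\mathbb 1\{i\in D\}$:*
$$\mathbb E_D\Big[-\ln\mathbb E_A\,e^{-\sum_i\pi_iK_i}\Big]\le C\ell^2\,\frac{q\kappa}{h}\Big(t+\ell\sum_i\mathbb E_D\pi_i\Big).$$

The confidence parameter $t$ is added to the total weight and does not multiply it. This is why the fast rate is linear in $\log(\mathcal N/\delta)$.

### 3.4 Final excess risk bound

Combining the two lemmas with (3) gives the bound on a fixed pool.

**Proposition 3.3.** *For every $t\ge1$, with probability at least $1-4\ell^2e^{-t}$,*
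$$|\Delta|\le C\ell^3\sqrt{\kappa t\,(F+1)}.$$

Our main result follows by symmetrization.

**Theorem 3.4 (First-order leave-one-out bound).** *Let $\mathcal F$ be a class of rules with sensitivity at most $\kappa$ and covering number $\mathcal N$. For every distribution and every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\sup_{f\in\mathcal F}\Big|\sqrt{L(f)}-\sqrt{\hat L(f)}\Big|\le\varepsilon:=C\log^3 n\,\sqrt{\frac{\kappa\log(n\mathcal N/\delta)}{n}} .$$
*In particular, $|L(f)-\hat L(f)|\le2\varepsilon\sqrt{\hat L(f)}+\varepsilon^2$ for all $f\in\mathcal F$.*

**Corollary 3.5 (Excess risk of leave-one-out training).**

*(a) With probability at least $1-\delta$, $\;L(\hat f)\le L^*+4\varepsilon\sqrt{L^*}+4\varepsilon^2$.*

*(b) Let $f^*(z)\in[0,1]$ be the loss of a fixed predictor, and let $\mathcal E(f)=L(f)-\mathbb Ef^*(Z)$. Suppose there are $b\ge1$ and $\beta\in[0,1]$ such that, for all $f\in\mathcal F$ and all samples, $\mathcal E(f)\ge0$ and $\mathbb E_Z|f(Z,\mathscr S_n)-f^*(Z)|\le b\,\mathcal E(f)^\beta$. Then, with probability at least $1-2\delta$,*
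$$\mathcal E(\hat f)\le2\inf_{f\in\mathcal F}\mathcal E(f)+C(b\varepsilon^2)^{1/(2-\beta)}.$$

For binary classification, with $f^*$ the loss of the Bayes classifier, the hypothesis of (b) is the usual Tsybakov noise condition. Massart noise corresponds to $\beta=1$.

### 3.5 Illustrative example: learned retrievers

Write $z=(x,y)$, and let $r_\theta(x,z')$ be the score of a stored example $z'$ for the query $x$. Ties are broken by independent uniform tags attached to the examples. Let $d_{\rm ret}\ge1$ bound the pseudo-dimension of the score differences $(x,z',z'')\mapsto r_\theta(x,z')-r_\theta(x,z'')$. We consider two model families.

- **Top-$k$ retrieval.** A classifier $h_\xi$ reads $x$ and the ordered list of the $k$ highest-scoring examples (all of them, if there are fewer). The loss is zero-one. As functions of $z$ and the list, these losses form a class of VC dimension $d_{\rm pred}$. A fixed predictor has $d_{\rm pred}=0$.
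- **Softmax retrieval.** The prediction is $\sum_jp_jv(z_j)$ with $p_j\propto e^{r_\theta(x,z_j)}$, and a fixed default if the store is empty. The fixed value map $v$ takes values in a convex set of diameter at most 1 in a normed space. The loss takes values in $[0,1]$ and is 1-Lipschitz in the prediction.

**Theorem 3.6 (Learned retrievers).** *Theorem 3.4 and Corollary 3.5 hold with*
$$\varepsilon^2=\tilde O\Big(\frac{k\,(d_{\rm ret}+kd_{\rm pred}+\log(1/\delta))}{n}\Big)\quad\text{for top-}k\text{ retrieval},$$
$$\varepsilon^2=\tilde O\Big(\frac{d_{\rm ret}+\log(1/\delta)}{n}\Big)\quad\text{for softmax retrieval}.$$

Mahalanobis scores on $\mathbb R^d$ are linear in a symmetric matrix, so one can take $d_{\rm ret}=d(d+1)/2$. ReLU scorers with $w$ parameters and depth $s$ have $d_{\rm ret}=O(ws\log w)$ (Bartlett et al., 2019).

### 3.6 Connections with existing methods

**NCA.** Take Mahalanobis scores and one-hot values with the total variation norm, and let the loss be the probability assigned to wrong labels. Minimizing $\hat L$ is then exactly NCA. Every matrix, however it was found, satisfies
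$$L\le2\hat L+\tilde O\big((d^2+\log(1/\delta))/n\big).$$
The same bound holds for the hard 1-nearest-neighbor rule and its own leave-one-out error.

**Good–Turing estimation.** In a metric space, let $f(z,\mathscr S)$ indicate that no point of $\mathscr S$ lies within a fixed distance of $z$. Then $\kappa=1$, $L$ is the conditional missing mass, and $\hat L$ is the Good–Turing estimator. Maurer (2022) gives a second-moment bound for their difference and leaves exponential bounds open. Theorem 3.4 gives *relative* accuracy whenever the missing mass is large compared with $\log^6 n\cdot\log(n/\delta)/n$.

## 4 Lower bounds

**Proposition 4.1.**

*(a) Let $\kappa,m,M$ be positive integers with $\kappa m\le4n$. There are a distribution and $M$ rules of sensitivity at most $\kappa$ such that, with probability at least $\frac14\min\{1,M2^{-m}\}$, one of the rules has $\hat L=0$ and $L\ge\kappa m/(16n)$.*

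*(b) For all large $n$, there are a distribution and a rule of sensitivity at most 1 such that $\hat L=0$ and $L\ge(\ln n)/n$ with probability at least $1/(6\ln n)$.*

Taking $m$ of order $\log(M/\delta)$ in (a) shows that $\varepsilon^2$ must be at least of order $\min\{1,\kappa\log(\mathcal N/\delta)/n\}$. In (b) we have $\log(1/\delta)=O(\log\log n)$, so Theorem 3.4 is false with $\varepsilon^2=C\kappa\log(\mathcal N/\delta)/n$.

## 5 Discussion and related work

**Leave-one-out estimates for local rules.** Rogers and Wagner (1978) bounded the mean squared deviation for rules based on $k$ neighbors. The exponential inequalities of Devroye and Wagner (1979) and Celisse and Mary-Huard (2018) involve a constant that is exponential in the dimension, and do not improve when the error is small. For the missing mass on a discrete space, Ben-Hamou et al. (2017) proved variance-sensitive inequalities using the structure of occupancy counts. We know of no published bound that gives a fast rate from (1) alone.

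**Stability and compression.** Uniform stability gives near-optimal tails (Feldman and Vondrák, 2019; Bousquet, Klochkov and Zhivotovskiy, 2020; Nguyen-Cung and Nguyen, 2026) and fast rates (Klochkov and Zhivotovskiy, 2021). Uniform stability $\kappa/m$ at each sample size $m$ implies (1), and in that case the specialized bounds have fewer logarithms than ours. Stable compression schemes also have fast rates (Bousquet, Hanneke, Moran and Zhivotovskiy, 2020; Hanneke and Kontorovich, 2021), but require one small subset to serve all queries. Abou-Moustafa and Szepesvári (2019) obtain exponential tails from $L_q$ stability, with a term of order at least $n^{-1/2}$. Stability averaged over the perturbed index is studied by Soloff et al. (2024) and Chakraborty et al. (2026).

**Learned metrics and retrievers.** Bellet et al. (2013) distinguish the generalization of a learned metric from that of the predictor using it. Bounds for pairwise losses, such as those of Kozdoba and Mannor (2021), address the former. Touza (2026) treats the stochastic neighbor rule with bounded parameters and an independent validation sample. Basu et al. (2024) analyze retrieval from a fixed external store. Our covering argument adapts their use of the pseudo-dimension on all query–document pairs, which makes the dependence on store size logarithmic.

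**Proof techniques.** Hiding a random set of coordinates and using those whose values are forced goes back to Paturi et al. (1997); Smal and Talebanfard (2018) apply this idea to decision trees. Telescoping over dyadic scales appears in Bousquet, Klochkov and Zhivotovskiy (2020). Lemma 3.1(a) is a deletion version of pointwise noise stability (Gopalan, Nisan, Servedio, Talwar and Wigderson, 2016). Lemma 3.1(b) is an encoding argument in the style of Razborov (1995); see Gopalan, Servedio, Tal and Wigderson (2016) for switching lemmas under low sensitivity. The main new ingredients are Lemma 3.2 and its combination with the conservative proxy.

## 6 Conclusion

Under average stability, the leave-one-out error obeys the same multiplicative deviation bound as a test error on $n/\kappa$ fresh examples, up to logarithmic factors. Retrievers can therefore be trained on their own data-store at fast rates. We have not determined the correct logarithmic factor: for a single rule and a suitable $\delta$, Proposition 4.1(b) forces a factor $\log n/\log\log n$ in $\varepsilon^2$, while our bound loses up to $\log^7n$. It would also be interesting to replace the worst-case $\kappa$ by a quantity measured on the sample.

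## References

- K. Abou-Moustafa, C. Szepesvári. An exponential Efron–Stein inequality for $L_q$ stable learning rules. ALT, 2019.
- I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, N. Zhivotovskiy. The one-inclusion graph algorithm is not always optimal. COLT, 2023.
- P. Bartlett, N. Harvey, C. Liaw, A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. JMLR, 2019.
- S. Basu, A. S. Rawat, M. Zaheer. A statistical framework for data-dependent retrieval-augmented models. arXiv:2408.15399, 2024.
- A. Bellet, A. Habrard, M. Sebban. A survey on metric learning for feature vectors and structured data. arXiv:1306.6709, 2013.
- A. Ben-Hamou, S. Boucheron, M. Ohannessian. Concentration inequalities in the infinite urn scheme for occupancy counts and the missing mass, with applications. Bernoulli, 2017.
- O. Bousquet, A. Elisseeff. Stability and generalization. JMLR, 2002.
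- O. Bousquet, S. Hanneke, S. Moran, N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. COLT, 2020.
- O. Bousquet, Y. Klochkov, N. Zhivotovskiy. Sharper bounds for uniformly stable algorithms. COLT, 2020.
- A. Celisse, T. Mary-Huard. Theoretical analysis of cross-validation for estimating the risk of the $k$-nearest neighbor classifier. JMLR, 2018.
- A. Chakraborty, Y. Luo, R. F. Barber. Stability and accuracy trade-offs in statistical estimation. arXiv:2601.11701, 2026.
- L. Devroye, T. Wagner. Distribution-free inequalities for the deleted and holdout error estimates. IEEE Trans. Inf. Theory, 1979.
- V. Feldman, J. Vondrák. High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. COLT, 2019.
- J. Goldberger, S. Roweis, G. Hinton, R. Salakhutdinov. Neighbourhood components analysis. NIPS, 2004.
- P. Gopalan, N. Nisan, R. Servedio, K. Talwar, A. Wigderson. Smooth Boolean functions are easy. ITCS, 2016.
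- P. Gopalan, R. Servedio, A. Tal, A. Wigderson. Degree and sensitivity: tails of two distributions. Preprint, 2016.
- S. Hanneke, A. Kontorovich. Stable sample compression schemes: new applications and an optimal SVM margin bound. ALT, 2021.
- T. E. Harris. A lower bound for the critical probability in a certain percolation process. Proc. Cambridge Philos. Soc., 1960.
- Y. Klochkov, N. Zhivotovskiy. Stability and deviation optimal risk bounds with convergence rate $O(1/n)$. NeurIPS, 2021.
- M. Kozdoba, S. Mannor. Dimension free generalization bounds for non linear metric learning. arXiv:2102.03802, 2021.
- A. Maurer. Concentration of the missing mass in metric spaces. arXiv:2206.02012, 2022.
- T. Nguyen-Cung, B. T. Nguyen. Algorithmic stability I: concentration in Hilbert space. arXiv:2611.39677, 2026.
- R. Paturi, P. Pudlák, F. Zane. Satisfiability coding lemma. FOCS, 1997.
- A. Razborov. Bounded arithmetic and lower bounds in Boolean complexity. Feasible Mathematics II, 1995.
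- W. Rogers, T. Wagner. A finite sample distribution-free performance bound for local discrimination rules. Ann. Statist., 1978.
- A. Smal, N. Talebanfard. Prediction from partial information and hindsight, an alternative proof. Inf. Process. Lett., 2018.
- J. Soloff, R. F. Barber, R. Willett. Bagging provides assumption-free stability. JMLR, 2024.
- I. Touza. Evolutionary adaptive metric learning. arXiv:2611.08549, 2026.

## A Preliminaries

We use four standard facts.

**Fact A.1 (Rademacher sums).** If $Y=\sum_ic_i\eta_i$ with independent uniform signs $\eta_i$, and $v=\sum_ic_i^2$, then $\mathbb Ee^{Y^2/(4v)}\le\sqrt2$.

**Fact A.2 (Harris, 1960).** If $\phi_1,\dots,\phi_m$ are nonnegative, coordinatewise nonincreasing functions of independent real random variables, then $\mathbb E\prod_s\phi_s\ge\prod_s\mathbb E\phi_s$.

**Fact A.3 (Donsker–Varadhan).** For probability measures $\nu\ll P$ and bounded $G$, we have $\mathbb E_\nu G\le\mathrm{KL}(\nu\|P)+\ln\mathbb E_Pe^G$.

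**Fact A.4 (Sauer–Shelah).** A class of VC dimension $d$ induces at most $(m+1)^d$ patterns on $m$ points.

The pseudo-dimension of a real-valued class $\{\phi\}$ is the VC dimension of the class $(w,u)\mapsto\mathbb 1\{\phi(w)>u\}$.

## B Derivations of main result

### B.1 Deletions: proof of Lemma 3.1

Give each element of $S$ an independent exponential clock of rate 1. Realize $D$ as the set of elements whose clocks ring by time $u=-\ln(1-q)\le2q$.

**(a)** Delete elements as their clocks ring. When the current set is $W$, the total absolute change of $f$ accumulates at expected rate $\sum_{j\in W}|f(W)-f(W\setminus j)|\le\kappa$. Its expectation at time $u$ is therefore at most $2q\kappa$.

**(b)** Suppose $\operatorname{drop}(T,D)>h$. Among $B\subseteq D$ with $|B|\le\ell$, choose one that maximizes
$$f(T)-f(T\cup B)-h|B|/\ell .$$
The maximum is positive, so $B\ne\emptyset$. Put $W=T\cup B$. Comparing $B$ with $B\setminus j$ for each $j\in B$ shows that $B$ is contained in
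$$\operatorname{Piv}(W)=\{j\in W:|f(W)-f(W\setminus j)|\ge h/\ell\},$$
a set of size at most $\kappa\ell/h$.

Let $p(\cdot)$ be the probability mass function of $D$. Since $D$ is the disjoint union of $S\setminus W$ and $B$, we have $p(D)\le p(S\setminus W)(2q)^{|B|}$. Summing over pairs $(W,B)$ gives
$$\mathbb P(\operatorname{drop}(T,D)>h)\le\sum_{W\subseteq S}p(S\setminus W)\big[(1+2q)^{\kappa\ell/h}-1\big]\le e^{2q\kappa\ell/h}-1 .$$
This is at most $4q\kappa\ell/h$ when $2q\kappa\ell/h\le1$. Otherwise the claim is trivial.

**(c)** Start with $W=S$ and $B=\emptyset$. When clock $j$ rings before time $u$, compute
$$\zeta=\min\{1,\ |f(W)-f(W\setminus j)|/(q\kappa)\}.$$
If $\zeta<1$, delete $j$ from $W$. Otherwise keep $j$ in $W$ and add it to $B$. At time $u$ we have $W=T\cup B$.

Let $\Sigma$ be the sum of all the values $\zeta$. Then $|B|\le\Sigma$ and $|f(W)-f(S)|\le q\kappa\Sigma$. At any moment, the values of $\zeta$ associated with the clocks that have not yet rung add up to at most $1/q$. Since $e^\zeta-1\le2\zeta$ on $[0,1]$, the exponential moment of the running sum grows at relative rate at most $2/q$. Hence $\mathbb Ee^\Sigma\le e^{2u/q}\le e^4$, and $\mathbb P(\Sigma>\ell)\le e^{4-\ell}$. ∎

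### B.2 Insertions: proof of Lemma 3.2

The idea is that a repair available at the full sample remains available after mild thinning. If such repairs were plentiful, some would have occurred as the deleted examples were put back. Lemma 3.1(b) shows that few did.

For $I\in\mathbb Z_{\ge0}^U$, write $|I|=\sum_iI_i$ and define
$$X_I^h(T,H)=\sum_iI_i\,\mathbb 1\{\operatorname{drop}_i(T,H)>h\},\qquad \mu_I^h(T,D)=-\ln\mathbb E_Ae^{-X_I^h(T,D\cup A)}\ge0 .$$

**Step 1: building the sample in stages.** Let $m=\lfloor h/(96q\kappa)\rfloor$. Since $h/(q\kappa)\ge\ell^3\ge216$, we have
$$q\le\frac1{216},\qquad m\ge\frac{h}{192q\kappa},\qquad mq\le\frac1{96}.$$
Put $p=(1-q)/(2-q)$, and define $p_0$ by $(1-p_0)(1-q)^m=1-p$. Then $\frac13\le p_0\le p$ and $p-p_0\le mq$.

Draw independent subsets of $U$: a $(q/2)$-random set $D$, a $p_0$-random set $A_0$, and $q$-random sets $A_1,\dots,A_m$. Set
$$T_s=(A_0\cup\dots\cup A_s)\setminus D,\qquad T=T_m,\qquad S=T\cup D.$$
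Each element lies in $D$ with probability $q/2$ and in $T$ with probability $(1-q)/2$. So $(S,D)$ has the law in the lemma. The construction has two further properties.

(i) Given $(T,D)$, the set $T\setminus T_s$ is a $q'$-random subset of $T$, with $q'\le(p-p_0)/p\le3mq$.

(ii) Let $W_s=T_s\cup D\subseteq S$. Given $(S,W_s)$, the set $W_s\setminus T_{s-1}$ is a $q''$-random subset of $W_s$, with $q''\le(3q/2)/p_0\le6q$.

Note that $\operatorname{drop}_i(T_{s-1},D\cup A_s)=\operatorname{drop}_i(T_{s-1},W_s\setminus T_{s-1})$. This variable ignores coordinate $i$, so given $S$ it is independent of $\mathbb 1\{i\in D\}$. By (ii) and Lemma 3.1(b),
$$\sum_{s=1}^m\mathbb P\big(\operatorname{drop}_i(T_{s-1},D\cup A_s)>h/2\ \big|\ S,\mathbb 1\{i\in D\}\big)\le\frac{48\,mq\kappa\ell}{h}\le\frac\ell2. \tag{4}$$

**Step 2: repairs persist under thinning.** We claim that, for all $I$ and all $0\le s<m$,
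$$\mu_I^h(T,D)\le2\ell^2\,\mathbb E\big[\mu_I^{h/2}(T_s,D)\mid T,D\big]. \tag{5}$$
Fix $(T,D)$. Call $(i,B)$ a *repair* if $B\cap T=\emptyset$, $|B|\le\ell$ and $f_i(T)-f_i(T\cup B)>h$. There are at most $N^{\ell+1}\le e^{\ell^2/2}$ repairs.

By (i) and Lemma 3.1(a), applied to $f_i(\cdot)$ and to $f_i(\cdot\cup B)$, replacing $T$ by $T_s$ changes this difference by at most $12mq\kappa\le h/8$ in expected absolute value. Hence each repair satisfies
$$f_i(T_s)-f_i(T_s\cup B)>h/2$$
with probability at least $3/4$.

Take $\ell^2$ conditionally independent copies $T^{(c)}$ of $T_s$. With probability at least $1-e^{\ell^2/2}4^{-\ell^2}\ge\frac12$, every repair satisfies the last inequality in some copy. On that event, for every $A$,
$$X_I^h(T,D\cup A)\le\sum_cX_I^{h/2}(T^{(c)},D\cup A).$$
Each term on the right increases with $A$, so Fact A.2 gives $\mu_I^h(T,D)\le\sum_c\mu_I^{h/2}(T^{(c)},D)$. The right side is always nonnegative, so taking expectations proves (5).

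**Step 3: a martingale bound.** Define
$$M_I=\sum_{s=1}^m\Big[\mu_I^{h/2}(T_{s-1},D)-X_I^{h/2}(T_{s-1},D\cup A_s)\Big],\qquad \Xi=\sup_I\big\{M_I-|I|\ln(2N)\big\}\ge0 .$$
Integrating out $A_m,\dots,A_1$ in turn shows that $\mathbb Ee^{M_I}=1$. Therefore
$$\mathbb Ee^\Xi\le\sum_I(2N)^{-|I|}=\Big(1-\frac1{2N}\Big)^{-N}\le2.$$
By the inequalities of Jensen and Markov, $\mathbb E[\Xi\mid S]\le t$ with probability at least $1-2e^{-t}$. This event does not involve the weights. Fix an $S$ in it.

**Step 4: general weights.** Given $(S,D)$, draw the $I_i$ as independent Poisson variables with means $\pi_i/(1-e^{-1})\le2\pi_i$, independently of everything else. Since $K_i\in\{0,1\}$, we have $\mathbb E_Ie^{-\sum_iI_iK_i}=e^{-\sum_i\pi_iK_i}$. Jensen's inequality then gives
$$-\ln\mathbb E_Ae^{-\sum_i\pi_iK_i}\le\mathbb E_I\,\mu_I^h(T,D).$$
Sum (5) over $s$, and use the definition of $\Xi$, the bound (4), and $\ln(2N)\le\ell/2$. This gives
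$$
\begin{aligned}
m\,\mathbb E\big[\mu_I^h(T,D)\mid S\big]&\le2\ell^2\,\mathbb E\Big[\Xi+|I|\ln(2N)+\sum_{s=1}^mX_I^{h/2}(T_{s-1},D\cup A_s)\ \Big|\ S\Big]\\
&\le2\ell^2\Big(t+2\ell\sum_i\mathbb E_D\pi_i\Big).
\end{aligned}
$$
Dividing by $m\ge h/(192q\kappa)$ completes the proof. ∎

### B.3 Combining the scales: proof of Proposition 3.3

For $1\le a\le J$, let $\mathcal H_a$ be the set of numbers $2^s\kappa\ell^3q_a$, $s=0,1,\dots$, that are smaller than 1. Then $|\mathcal H_a|\le\ell$ and $\sum_{h\in\mathcal H_a}q_a\kappa/h\le2\ell^{-3}$. With $K_{i,a,h}=\mathbb 1\{\operatorname{drop}_i(S\setminus H_a,H_a)>h\}$, we have
$$\operatorname{drop}_i(S\setminus H_a,H_a)\le\kappa\ell^3q_a+\sum_{h\in\mathcal H_a}hK_{i,a,h}. \tag{6}$$

With probability at least $1-(2\ell^2+\sqrt2)e^{-t}$, the set $S$ satisfies $\mathbb E[e^G\mid S]\le e^t$ and the conclusion of Lemma 3.2 for all pairs $(q_a,h)$ with $h\in\mathcal H_a$. Fix such an $S$. Let $P$ be the law of the depths, and split them into $\lambda^{\rm in}=(\lambda_j)_{j\in S}$ and $\lambda^{\rm out}=(\lambda_j)_{j\notin S}$.

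**Changing the law of the depths.** Let $w_{i,a}=\mathbb 1\{i\in H_a\}$ for $i\in S$, and $w_{i,a}=q_a$ for $i\notin S$. Define
$$\Psi_{a,h}=\frac h{q_a^2}\sum_iw_{i,a}f_i(S)K_{i,a,h},\qquad\Psi=\sum_{a=1}^J\sum_{h\in\mathcal H_a}\Psi_{a,h},\qquad\theta=\frac t{\ell^5\kappa(F+1)}.$$
Under the new law $\nu$, the vector $\lambda^{\rm in}$ keeps its original distribution. Given $\lambda^{\rm in}$, the vector $\lambda^{\rm out}$ has density proportional to $e^{-\theta\Psi}$ with respect to its original distribution.

For fixed $\lambda^{\rm in}$, each $\Psi_{a,h}$ is nondecreasing in $\lambda^{\r{}m out}$, the outside depths, since they do not affect $S\setminus H_a$ and only enlarge $H_a$. Apply Fact A.2, and then Lemma 3.2 with $D=S\cap H_a$ and $\pi_i=\theta hq_a^{-2}w_{i,a}f_i(S)$. The lemma applies because $H_a\setminus S$ has the law of $A\setminus S$. Since $\sum_i\mathbb E_D\pi_i=\theta hF/q_a$, we obtain
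$$
\begin{aligned}
\mathrm{KL}(\nu\|P)+\theta\,\mathbb E_\nu\Psi
&=\mathbb E_{\lambda^{\rm in}}\big[-\ln\mathbb E_{\lambda^{\rm out}}e^{-\theta\Psi}\big]
\le\sum_{a,h}\mathbb E_{\lambda^{\rm in}}\big[-\ln\mathbb E_{\lambda^{\rm out}}e^{-\theta\Psi_{a,h}}\big]\\
&\le C\sum_{a,h}\Big(\ell^2\frac{q_a\kappa}h\,t+\ell^3\kappa\theta F\Big)\le C\big(t+\ell^5\kappa\theta F\big)\le Ct .
\end{aligned}
$$
Both terms on the left are nonnegative. Together with Fact A.3, this gives
$$\mathbb E_\nu G\le Ct,\qquad\mathbb E_\nu\Psi\le C\ell^5\kappa(F+1). \tag{7}$$

For $i\notin S$, the conditional density of $\lambda_i$ given all other depths is nonincreasing relative to its original law. Consequently,
$$\nu\big(i\in H_a\mid(\lambda_j)_{j\ne i}\big)\le q_a\qquad\text{for }i\notin S. \tag{8}$$
In particular, $\nu(i\in H_a)\le q_a$ for every $i\in U$, and $\mathbb E_\nu|H_J|\le Nq_J\le1$.

**Bounding the variances.** Clearly $V_0\le F$. For $a\ge1$, let $E_{i,a}$ be the exceptional event of Lemma 3.1(c) for $f_i$ and $D=S\cap H_a$. It depends only on $\lambda^{\rm in}$, so $\nu(E_{i,a})\le e^4N^{-4}$.

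Outside $E_{i,a}$ we have $0\le e_i^a\le f_i(S)$, and $|e_i^a|\le1$ always holds. The definition of $g_i^a$ and (6) therefore give
$$(e_i^a)^2\le\mathbb 1_{E_{i,a}}+f_i(S)\Big(|f_i(S)-f_i(S\setminus H_a)|+2\kappa\ell^3q_a+\sum_{h\in\mathcal H_a}hK_{i,a,h}\Big).$$
We multiply by $q_a^{-2}\mathbb 1\{i\in H_a\}$ and take expectations under $\nu$, using two observations.

- The variable $|f_i(S)-f_i(S\setminus H_a)|$ depends only on $(\lambda_j)_{j\in S\setminus i}$. Its product with $\mathbb 1\{i\in H_a\}$ has expectation at most $2\kappa q_a^2$. This follows from Lemma 3.1(a), using independence if $i\in S$ and (8) if $i\notin S$.
- We have $\mathbb E_\nu[\mathbb 1\{i\in H_a\}K_{i,a,h}]\le\mathbb E_\nu[w_{i,a}K_{i,a,h}]$. For $i\in S$ this is an identity. For $i\notin S$ it follows from (8), because $K_{i,a,h}$ does not depend on $\lambda_i$.

Summing over $i$ and $a$, and using $\sum_aq_a^{-2}\le6N^2$ and (7), we get
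$$\mathbb E_\nu\sum_{a=0}^JV_a\le F+C+J(2+2\ell^3)\kappa F+\mathbb E_\nu\Psi\le C\ell^5\kappa(F+1).$$
Finally, take the $\nu$-expectation of (3). Its left side is constant, so Cauchy–Schwarz and (7) give $|\Delta|\le C\sqrt{\ell t\cdot\ell^5\kappa(F+1)}$. ∎

### B.4 From the pool to the population

**Proof of Theorem 3.4.** Draw an independent sample $Z_1',\dots,Z_n'$, and let $L'(f)=\frac1n\sum_if(Z_i',\mathscr S_n)$. Given $\mathscr S_n$, the variable $L'(f)$ has mean $L(f)$ and variance at most $L(f)/n$. Hence
$$\mathbb E\big[(\sqrt{L'(f)}-\sqrt{L(f)})^2\mid\mathscr S_n\big]\le1/n.$$
Apply Markov's inequality to a rule witnessing the event on the left below, chosen from $\mathscr S_n$ alone. For every $\eta>0$, this gives
$$\mathbb P\Big(\sup_f\big|\sqrt{\hat L}-\sqrt L\big|>\eta+\sqrt{2/n}\Big)\le2\,\mathbb P\Big(\sup_f\big|\sqrt{\hat L}-\sqrt{L'}\big|>\eta\Big).$$

Generate the two samples by drawing a pool of $2n$ examples and choosing a uniformly random $n$-subset $S$. Condition on the pool. Replacing $f$ by its representative in the cover changes each of $\sqrt{\hat L}$ and $\sqrt{L'}$ by at most $n^{-1/2}$.

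For a representative, $\Delta=n(\hat L-L')$ and $F=n(\hat L+L')$. Therefore
$$\sqrt n\,\big|\sqrt{\hat L}-\sqrt{L'}\big|\le\min\{\sqrt F,\ |\Delta|/\sqrt F\}.$$
Whenever the conclusion of Proposition 3.3 holds, the right side is at most $C\ell^3\sqrt{\kappa t}$: use the first term if $F\le1$ and the second otherwise.

The law of $S$ is that of a $\frac12$-random set conditioned on $|S|=n$, an event of probability at least $1/(2n+1)$. The total failure probability is thus at most $8(2n+1)\ell^2\mathcal Ne^{-t}$. Choosing $t=\ln(8(2n+1)\ell^2\mathcal N/\delta)$ proves the theorem. ∎

**Proof of Corollary 3.5.** For every $f\in\mathcal F$,
$$\sqrt{L(\hat f)}\le\sqrt{\hat L(\hat f)}+\varepsilon\le\sqrt{\hat L(f)}+\varepsilon\le\sqrt{L(f)}+2\varepsilon.$$
Squaring proves (a).

For (b), we may assume $\varepsilon\le1$. The classes $\{(f-f^*)_+\}$ and $\{(f^*-f)_+\}$ have sensitivity at most $\kappa$ and covering number at most $\mathcal N$. Apply Theorem 3.4 to both. With $\hat{\mathcal E}(f)=\hat L(f)-\frac1n\sum_if^*(Z_i)$, we get, for all $f$,
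$$|\hat{\mathcal E}(f)-\mathcal E(f)|\le2\varepsilon\sqrt{2b\,\mathcal E(f)^\beta}+2\varepsilon^2\le\tfrac13\mathcal E(f)+C(b\varepsilon^2)^{1/(2-\beta)}.$$
The last step is Young's inequality. Since $\hat f$ also minimizes $\hat{\mathcal E}$, the claim follows. ∎

## C Derivations for retrievers and lower bounds

### C.1 Proof of Theorem 3.6

**Top-$k$ retrieval.** Deleting an example outside the retrieved list changes nothing, so we may take $\kappa=k$.

On a pool of size $N$, all rankings are determined by the tags and at most $N^3$ score comparisons. By Fact A.4, these comparisons have at most $(N^3+1)^{d_{\rm ret}}$ patterns. The predictor's loss is evaluated on at most $(N+1)^{k+1}$ inputs. A second use of Fact A.4 gives $\ln\mathcal N\le C(d_{\rm ret}+kd_{\rm pred})\ln n$.

**Softmax retrieval.** Let $\hat y(\mathscr S)$ denote the prediction. When $|\mathscr S|\ge2$,
$$\hat y(\mathscr S)-\hat y(\mathscr S\setminus z_j)=p_j\big(v(z_j)-\hat y(\mathscr S\setminus z_j)\big).$$
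The changes in the loss therefore sum to at most $\sum_jp_j=1$. The same bound is immediate when $|\mathscr S|=1$, so we may take $\kappa=1$.

Let $M=nN$. For all triples from the pool and all $s\in[M]$, record whether
$$r_\theta(x_i,z_j)-r_\theta(x_i,z_{j'})>\ln(s/M).$$
There are at most $(N^3M+1)^{d_{\rm ret}}$ patterns. Suppose $\theta$ and $\theta'$ have the same pattern, and fix a query and a nonempty store from the pool.

The tests with $s=M$ show that a highest-scoring example for $\theta$ is also highest-scoring for $\theta'$. For each of the two parameters, divide the unnormalized weights by the weight of this example. The resulting weights $a_j,a_j'\in(0,1]$ satisfy $|a_j-a_j'|\le1/M$ and $\sum_ja_j\ge1$.

The two softmax distributions are then within total variation distance $\sum_j|a_j-a_j'|\le1/n$. So are the predictions and the losses. Hence $\ln\mathcal N\le Cd_{\rm ret}\ln n$. ∎

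### C.2 Proof of Proposition 4.1

**(a)** An example consists of a cell $c\in\{0,\dots,m\}$ and independent uniform signs $s_1,\dots,s_M$. Each nonzero cell has probability $\kappa/(4n)$. Rule $u$ has loss 1 at $z$ if all of the following hold, and loss 0 otherwise:

- the cell of $z$ is nonzero;
- the store has fewer than $\kappa$ examples in that cell;
- the product of $s_u$ over these examples and $z$ is $-1$.

Only deletions from the cell of $z$ matter, and only if that cell holds at most $\kappa$ examples. So the sensitivity is at most $\kappa$.

By Markov's inequality, each nonzero cell holds at least $\kappa$ sample points with probability at most $1/4$. Hence, with probability at least $1/2$, at least $m/2$ nonzero cells hold fewer than $\kappa$ points. On this event every rule has $L\ge\kappa m/(16n)$.

Rule $u$ has $\hat L=0$ if the product of $s_u$ over the sample points is $+1$ in every nonzero cell. Given the cells, these $M$ events are independent, and each has probability at least $2^{-m}$. At least one occurs with probability at least $1-e^{-M2^{-m}}\ge\frac12\min\{1,M2^{-m}\}$.

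**(b)** Let $\gamma=\ln(4n)$ and $m=\lfloor n/\gamma\rfloor$. Draw examples uniformly from $[m]$, and let $f(z,\mathscr S)=\mathbb 1\{z\notin\mathscr S\}$. This rule has sensitivity 1.

A given symbol is absent with probability $(1+o(1))e^{-\gamma}$. Conditional on its absence, the expected number of other symbols seen at most once is
$$(1+o(1))\,m(1+\gamma)e^{-\gamma}=\tfrac14+o(1).$$
The events "symbol $j$ is absent and every other symbol appears at least twice" are disjoint for different $j$. Their union therefore has probability at least $(\frac34-o(1))\,me^{-\gamma}$, which exceeds $1/(6\ln n)$ for large $n$. On this union, $\hat L=0$ and $L=1/m\ge(\ln n)/n$. ∎
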